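\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\lo}{\underline\lambda}
\newcommand{\up}{\overline\lambda}

\title{Jointly Sharp Sensitivity Analysis\\ for Unconditional Quantile Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantile effects of a policy that changes who is treated are only partially identified when the individuals it moves are a selected group. \citet{MI} bounds these effects one quantile at a time, for a single policy that only adds treated individuals, given a Kolmogorov--Smirnov bound on its selection bias. We find the exact identified set of the entire curve of effects. The policy may move individuals in both directions, outcome distributions are arbitrary, and the bias may be bounded for many policies at once, such as every stage of a rollout. A curve is in the identified set if and only if each pair of its points satisfies two explicit inequalities. This yields exact breakdown frontiers, also for conclusions about inequality, and a $\sqrt n$-consistent estimator of the whole set of counterfactual distributions.
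\end{abstract}

\section{Introduction}

This paper asks which curves of quantile effects are compatible with the data when a policy changes the treatment status of part of a population. Think of a government that plans to extend union coverage to low-paid workers. The union wages of these workers are not observed. One can impute them from similar workers who are already covered, and then allow the imputed distribution to be wrong by at most $c$ in Kolmogorov--Smirnov (KS) distance. \citet{MI} calls this error the \emph{policy selection bias}. His Theorem 1 gives the resulting bounds on the effect of the policy at a quantile $\tau$.

That theorem has three limitations. First, as its author notes, it is sharp only for a fixed $\tau$. A statement about inequality involves several quantiles, and values that are possible separately need not be possible together. Second, the policy may not take anyone out of treatment. Third, it uses the bias bound of one policy in isolation. A researcher who bounds the bias of a ten-point expansion will often also bound the bias of the five-point expansion contained in it. The two bounds concern overlapping groups, and a single population must satisfy both.

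We remove all three limitations. The bias is bounded on a collection of policies, and we characterize the identified set of the counterfactual distribution under one of them. Each smaller policy in the collection puts a lower bound on the probability of each interval of outcomes, and each larger policy puts an upper bound on it. Theorem \ref{thm:main} shows that these restrictions exhaust the model. It also shows that a curve of effects is attainable, on any set of quantile levels, as soon as every two of its points are attainable together. The theorem covers every nested sequence of policies with an arbitrary profile of bias bounds. It also covers overlapping policies when the bounds are submodular and increasing. Some such condition is needed: with one overlapping policy outside these cases, no fixed number of quantiles suffices.

Several consequences follow. The bounds of \citet{MI} are a special case, and they can tighten strictly once other stages of a rollout are used. His quantile breakdown frontier extends to an exact frontier for policies in both directions, and to conclusions about several quantiles. Finally, the identified set is a Lipschitz function of the observed distributions, so it can be estimated without smoothness conditions or tuning parameters.

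We illustrate the results with a stylized unionization policy carried out in two stages. The conclusion that it narrows a gap between two wage quantiles breaks down at $c=0.1$ under the single-policy bounds. When the same $c$ also applies to the first stage, the exact breakdown point is $0.2$. Two thirds of this gain comes from a restriction across quantiles.

\medskip\noindent\textbf{Related Literature} Unconditional policy effects are studied by \citet{FFL} and \citet{Rothe}. The KS sensitivity model is due to \citet{KS}, and breakdown frontiers to \citet{MP}. Our framework is that of \citet{MI}. Under bounds on propensity scores or likelihood ratios, \citet{MPR} and \citet{Wang} show that the upper and lower envelopes of a counterfactual distribution function are attained as whole functions. Corollary \ref{cor:bounds} is the analogue here. Attainment of the envelopes does not say which curves between them are possible, and that is our main question.

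\citet{BGIM} tighten bounds on the interquartile range by noting that a missing distribution function must be nondecreasing, and \citet{Stoye} bounds general spread parameters. \citet{KoSe} write the joint set of two quantiles in the selection model of \citet{BGIM} as a system of moment inequalities, and develop inference with many controls. For a single policy, our characterization reduces to this monotonicity argument. For disjoint groups with separate bias bounds, the characterization of distributions can also be obtained from random set theory. A band of distribution functions corresponds to a random interval \citep{DDC}, and for random intervals the inequalities of \citet{Artstein} need only be checked on intervals \citep{MM}.

These arguments do not cover nested or overlapping groups, where the same individuals enter several restrictions. Our contribution is to solve that case. For a rollout, the restrictions confine a \emph{bivariate} distribution function to a band. \citet{LP} derive pointwise bounds for bands around a reference copula. \citet{OS} determine when a general band contains a distribution function, by a criterion that ranges over all finite unions of rectangles. Our band is centered at a reference distribution and we ask for one marginal, and we show that single intervals are then enough. The proof follows the separation and compactness scheme of \citet{Strassen}, and uses the greedy theorem of \citet{Edmonds} and the extension formula of \citet{McShane}. Its key new step is the level-set inequality in Lemma \ref{lem:level}.

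\medskip\noindent\textbf{Notation} We identify a finite measure $F$ on $\R$ with its distribution function, so $F(y)=F((-\infty,y])$. For a measure $A$ on a product space we write $A(B,I)=A(B\times I)$ and $A(B,y)=A(B,(-\infty,y])$. We set $F^{-1}(\tau)=\inf\{y:F(y)\ge\tau\}$. Intervals may be open, closed, half-open or unbounded. We let $k(I)=2$ if the interval $I$ is bounded, $k(I)=1$ if it is a half-line, and $k(\R)=0$.

\section{Collections of Policies and Joint Effects}

Let $D\in\{0,1\}$ be treatment status, $Y(0)$ and $Y(1)$ real potential outcomes, $Y=Y(D)$, and $X$ covariates. We observe $W=(Y,D,X)$, augmented by any lottery that the policy maker uses. It takes values in a measurable space $\W$ and has distribution $P$. The missing outcome is $Y^*=Y(1-D)$. A \emph{population} is a distribution $\pi$ of $(W,Y^*)$ with first marginal $P$. The data rule out no population.

We identify a policy with the measurable set $B\subseteq\W$ of individuals whose status it reverses. This set may contain both treated and untreated individuals. The policy of interest is a nonempty set $S$. Under it, the outcome has distribution
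\begin{equation}\label{eq:mix}
F=K+\pi(S,\cdot),\qquad\text{where } K(I):=\Pr(Y\in I,\ W\notin S).
\end{equation}
The measure $K$ is identified. The \emph{global effect} at $\tau\in(0,1)$ is $G_\tau=F^{-1}(\tau)-F_Y^{-1}(\tau)$.

The benchmark for the missing outcome is an identified Markov kernel $R$ from $\W$ to $\R$. The leading choice is matching: $R(w,\cdot)=F_{Y|D=1-d,X=x}$ for an individual with status $d$ and covariates $x$. Matching requires overlap only for individuals whom some policy under consideration moves; elsewhere $R$ can be arbitrary. Define
\[
A(B,I):=\int_BR(w,I)\,dP(w),\qquad \Lambda_B:=K+A(B,\cdot),\qquad F_A:=\Lambda_S .
\]
In the notation of \citet{MI}, $F_A$ is the apparent distribution and $K$ is $\tilde F_A$.

The researcher chooses a collection $\B$ of policies and a \emph{bias budget} $b(B)$ for each.

\begin{assumption}[Policies and Budgets]\label{as:lattice}\leavevmode
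\begin{enumerate}
\item $\B$ contains $\emptyset$ and $S$, and is closed under finite unions and intersections.
\item The function $b:\B\to[0,\infty)$ has $b(\emptyset)=0$ and is submodular, that is, $b(B\cup C)+b(B\cap C)\le b(B)+b(C)$.
\item Either every $B\in\B$ satisfies $B\subseteq S$ or $B\supseteq S$, or else $b$ is nondecreasing under inclusion.
\end{enumerate}
\end{assumption}

\begin{assumption}[KS Restrictions]\label{as:ks}
For every $B\in\B$,
\[
\sup_{y\in\R}|\pi(B,y)-A(B,y)|\le b(B).
\]
\end{assumption}

When $P(B)>0$, Assumption \ref{as:ks} says that the policy selection bias of $B$ is at most $b(B)/P(B)$. It is our only restriction on the population. Assumption \ref{as:lattice} concerns the researcher's choices, and it holds in each of the following examples.

\begin{example}[Single policy]\label{ex:single}
Let $S\subseteq\{D=0\}$, $P(S)=\delta$, $\B=\{\emptyset,S\}$ and $b(S)=\delta c$. This is the setting of Theorem 1 of \citet{MI}, without its continuity and strict monotonicity conditions.
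\end{example}

\begin{example}[Two-way policy]\label{ex:two}
Let $S_d=S\cap\{D=d\}$ be nonempty for $d=0,1$, and let $\B=\{\emptyset,S_0,S_1,S\}$. Take $b(S_d)=c_dP(S_d)$ and any $b(S)\in[0,b(S_0)+b(S_1)]$.
\end{example}

\begin{example}[Rollout]\label{ex:roll}
Let $B_z=\{D=0,Z\le z\}$ for an observed score $Z$. Let $\B$ consist of $\emptyset$ and any family of these sets, one of which is $S$. Any nonnegative budgets are allowed, since every function on a nested family is submodular.
\end{example}

\begin{example}[Overlapping groups]
Let $\B$ satisfy Assumption \ref{as:lattice}.1 and let $b(B)=\varphi(P(B))$, with $\varphi$ concave, nondecreasing and zero at zero. A strictly concave $\varphi$ allows smaller groups a larger bias. If $S\subseteq\{D=0\}$, $\varphi(s)=cs$, and $\B$ consists of all sets $S\cap\{X\in E\}$, then the KS bound holds conditionally on $X$, as in \citet{KS}.
\end{example}

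\begin{definition}[Identified Set and Attainable Curves]
The identified set $\Theta$ consists of the distributions \eqref{eq:mix} generated by populations that satisfy Assumption \ref{as:ks}. A nondecreasing function $q:(0,1)\to\R$ is \emph{attainable on} $T\subseteq(0,1)$ if a single $F\in\Theta$ has $q_\tau$ as a $\tau$-quantile for all $\tau\in T$, meaning that $F(q_\tau-)\le\tau\le F(q_\tau)$.
\end{definition}

If $K$ gives positive mass to every interval $(q_\tau-\varepsilon,q_\tau)$, these two inequalities are equivalent to $F^{-1}(\tau)=q_\tau$, that is, to $G_\tau=q_\tau-F_Y^{-1}(\tau)$. The definition is written so that it also applies to discrete outcomes.

Let $\B^-=\{B\in\B:B\subseteq S\}$ be the smaller policies, $\B^+=\{B\in\B:B\supseteq S\}$ the larger ones, and $\B^\pm=\B^-\cup\B^+$. For an interval $I$, set
\begin{equation}\label{eq:lambda}
\lo(I):=\sup_{B\in\B^-}\{\Lambda_B(I)-k(I)b(B)\},\qquad
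\up(I):=\inf_{B\in\B^+}\{\Lambda_B(I)+k(I)b(B)\}.
\end{equation}

\begin{theorem}[Joint Identified Set]\label{thm:main}
Let Assumption \ref{as:lattice} hold.
\begin{enumerate}[(i)]
\item A probability distribution $F$ on $\R$ belongs to $\Theta$ if and only if
\begin{equation}\label{eq:int}
\lo(I)\le F(I)\le\up(I)\qquad\text{for every interval } I.
\end{equation}
\item Let $T\subseteq(0,1)$ be arbitrary and let $q:(0,1)\to\R$ be nondecreasing. Put $q_0=-\infty$ and $q_1=\infty$. Then $q$ is attainable on $T$ if and only if
\begin{equation}\label{eq:pair}
\lo\big((q_\tau,q_{\tau'})\big)\le\tau'-\tau\le\up\big([q_\tau,q_{\tau'}]\cap\R\big)
\qquad\text{for all }\tau<\tau'\text{ in }T\cup\{0,1\}.
\end{equation}
In particular, $q$ is attainable on $T$ if it is attainable on every subset of $T$ with at most two elements.
\end{enumerate}
\end{theorem}

Proofs are in Appendix \ref{app:proofs}. To state the implied bounds at each quantile, define
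\begin{align*}
\overline F(y)&:=F_A(y)+\inf_{B\in\B^\pm}\big\{b(B)+A(S\setminus B,(y,\infty))+A(B\setminus S,y)\big\},\\
\underline F(y)&:=F_A(y)-\inf_{B\in\B^\pm}\big\{b(B)+A(S\setminus B,y)+A(B\setminus S,(y,\infty))\big\},
\end{align*}
and $\gamma:=\inf_{B\in\B^\pm}\{b(B)+P(S\setminus B)\}$.

\begin{corollary}[Uniformly Sharp Bounds]\label{cor:bounds}
Let Assumption \ref{as:lattice} hold. A number $y$ is a $\tau$-quantile of some $F\in\Theta$ if and only if $\underline F(y-)\le\tau\le\overline F(y)$. Under Assumption \ref{as:ks}, for all $\tau\in(0,1)$,
\begin{equation}\label{eq:bounds}
\overline F^{-1}(\tau)-F_Y^{-1}(\tau)\le G_\tau\le\underline F^{-1}(\tau)-F_Y^{-1}(\tau).
\end{equation}
For each $\tau_0\in(\gamma,1)$, one $F\in\Theta$ attains the lower bound at every $\tau\ge\tau_0$, and one attains the upper bound at every $\tau\le1-\tau_0$. The lower bound is $-\infty$ for $\tau<\gamma$, and the upper bound is $+\infty$ for $\tau>1-\gamma$.
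\end{corollary}

\begin{remark}[\citealp{MI}]
In Example \ref{ex:single}, $\overline F=\min\{K+\delta,F_A+\delta c\}$ and $\underline F=\max\{K,F_A-\delta c\}$, so \eqref{eq:bounds} gives the bounds of his Theorem 1. The joint set is cut out of these bounds by the further restrictions $K((q_\tau,q_{\tau'}))\le\tau'-\tau$. His regularity condition on the newly treated can be imposed by keeping those $F\in\Theta$ for which $(F-K)/\delta$ satisfies it.
\end{remark}

\begin{remark}[Smaller policies]
A policy strictly between $\emptyset$ and $S$ can tighten \eqref{eq:bounds}, even when all policies share the same bias bound $c$. It can also restrict pairs of quantiles beyond what the tightened bounds and the monotonicity of $F-K$ imply. Both happen in Section \ref{sec:ill}.
\end{remark}

\begin{remark}[Larger policies]
A policy $C\supset S$ matters only if $b(C)<b(S)$. This occurs in a randomized trial, where treating all controls has no selection bias, so that $b(\{D=0\})=0$. The upper inequality in \eqref{eq:int} then includes the mixture restriction of \citet{HM}. Theorem \ref{thm:main} combines it exactly with the restrictions from every other stage.
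\end{remark}

\begin{remark}
Assumption \ref{as:lattice}.3 cannot be dropped. Appendix \ref{app:counter} gives a model satisfying Assumptions \ref{as:lattice}.1 and \ref{as:lattice}.2 in which, for every $m$, some curve is attainable on all sets of $m$ levels but not on $(0,1)$.
\end{remark}

\section{Exact Breakdown Frontiers}

Let the budgets be $b=c\,b_1$, where $b_1$ satisfies Assumption \ref{as:lattice} and $c\ge0$ is the sensitivity parameter. With $b_1=P$, the number $c$ is a common bound on the selection bias of all policies in $\B$. In this section, $a/0$ means $+\infty$ if $a>0$ and $-\infty$ if $a\le0$.

For the conclusion $G_\tau>g_\tau$, put $y_\tau=F_Y^{-1}(\tau)+g_\tau$ and define the frontier
\begin{equation}\label{eq:qbf}
\tau\mapsto c_\tau:=\sup_{B\in\B^\pm}\frac{\tau-F_A(y_\tau)-A(S\setminus B,(y_\tau,\infty))-A(B\setminus S,y_\tau)}{b_1(B)}.
\end{equation}
For conclusions about a set $T$ of levels, define for each nondecreasing curve $q$
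\[
c_T(q):=\sup_{\tau<\tau'}\ \max\left\{\sup_{B\in\B^-}\frac{\Lambda_B(I)-(\tau'-\tau)}{k(I)\,b_1(B)},\ \sup_{B\in\B^+}\frac{(\tau'-\tau)-\Lambda_B(J)}{k(J)\,b_1(B)}\right\},
\]
where $\tau,\tau'\in T\cup\{0,1\}$, $I=(q_\tau,q_{\tau'})$ and $J=[q_\tau,q_{\tau'}]\cap\R$.

\begin{corollary}[Breakdown]\label{cor:qbf}
(i) The conclusion $G_\tau>g_\tau$ holds for every $F\in\Theta$ if and only if $c<c_\tau$. (ii) A curve $q$ is attainable on $T$ if and only if $c\ge c_T(q)$.
\end{corollary}

In Example \ref{ex:single} with $b_1=P$, the term $B=S$ in \eqref{eq:qbf} is the quantile breakdown frontier of \citet{MI}. The term $B=\emptyset$ is $+\infty$ exactly when the conclusion survives any bias, a case that his Lemma 1 treats separately. For the two-way policy of Example \ref{ex:two}, the frontier is the largest of four explicit ratios.

By part (ii), the breakdown point of any conclusion about $(q_\tau)_{\tau\in T}$ is the infimum of $\max\{c_T(q),0\}$ over the curves that violate it. For an interquantile range this is a minimization over two real variables.

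\section{Estimation and Inference}

For a probability distribution $F$, define its largest violation of \eqref{eq:int} by
\[
V(F):=\sup_I\max\{\lo(I)-F(I),\,F(I)-\up(I)\}.
\]
It is nonnegative, as $I=\R$ shows. A small violation of a system of inequalities does not in general imply a small distance to its solution set. Here it does, with a constant that depends on neither the data nor the budgets.

\begin{theorem}[Error Bound]\label{thm:error}
Under Assumption \ref{as:lattice}, every probability distribution $F$ satisfies
\[
\tfrac12V(F)\le\inf_{F'\in\Theta}\ \sup_{y\in\R}|F(y)-F'(y)|\le V(F).
\]
\end{theorem}

\begin{assumption}[Sampling]\label{as:dgp}
The data $W_1,\dots,W_n$ are i.i.d. The support of $X$ is finite, and each of the $M$ cells $\{D=d,X=x\}$ has positive probability. The kernel $R$ is the matching kernel, and $b=cP$ with $c\in[0,1]$. The collection $\B$ is known and contained in a pointwise measurable Vapnik--Chervonenkis class.
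\end{assumption}

Replace $P$ by the empirical distribution $P_n$, $b$ by $cP_n$, and each $F_{Y|D=d,X=x}$ by the empirical distribution in its cell, chosen arbitrarily if the cell is empty. Denote the resulting objects by $\hat\Lambda_B$, $\hat V_c$ and $\hat\Theta_c$, and write $V_c$ and $\Theta_c$ for their population versions. The set $\hat\Theta_c$ is never empty, because it contains $\hat\Lambda_S$. Let $d_H$ be the Hausdorff distance induced by the KS distance, and put
\[
\Delta_n:=\sup_{B\in\B}\sup_I|\hat\Lambda_B(I)-\Lambda_B(I)|+2\sup_{B\in\B}|P_n(B)-P(B)|.
\]

\begin{corollary}[Estimation of the Identified Set]\label{cor:est}
Under Assumptions \ref{as:lattice} and \ref{as:dgp},
\[
\sup_{c\in[0,1]}d_H(\hat\Theta_c,\Theta_c)\le\Delta_n=O_p(n^{-1/2}).
\]
For the rollout of Example \ref{ex:roll}, let $n_0$ be the smallest cell count, let $\alpha\in(0,1)$, and set
\[
\varepsilon_n:=\left(\frac{3M+2}{\sqrt n}+\frac2{\sqrt{n_0}}\right)\sqrt{\frac12\log\frac{4M+2}{\alpha}} .
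\]
For every $n$, with probability at least $1-\alpha$, $\Theta_c\subseteq\{F:\hat V_c(F)\le\varepsilon_n\}$ for all $c\in[0,1]$.
\end{corollary}

Mass points in the outcome are allowed. The confidence set is conservative, and $\varepsilon_n$ can be replaced by any other upper confidence bound for $\Delta_n$.

\section{Illustration: Do unions compress wages?}\label{sec:ill}

The following stylized economy can be solved by hand. Half of the workers are unionized, and log wages are uniform on $[0,1]$ in both sectors. The covariate is industry. Union workers with $Y\le0.5$ and nonunion workers with $Y\le0.1$ are in one industry, and everyone else is in the other. The policy unionizes $S=\{D=0,Y\le0.2\}$, and its first stage is $B=\{D=0,Y\le0.1\}$. Thus $P(S)=0.1$ and $P(B)=0.05$. With $|\cdot|$ denoting length, matching gives
\[
A(S,I)=0.1\,|I\cap[0,1]|,\qquad A(B,I)=0.1\,|I\cap[0,0.5]|,
\]
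and $K(y)=y-0.1$ on $[0.2,1]$.

Consider $\Gamma=G_{0.4}-G_{0.2}$, the change in the gap between the 40th and 20th percentiles. Since $K\le F\le K+0.1$, both effects lie in $[0,0.1]$. Both counterfactual quantiles therefore lie in $[0.2,0.5]$, where $\Lambda_S(y)=\Lambda_B(y)=1.1y-0.1$. Let $b=cP$ with $c\le0.2$.

With $\B=\{\emptyset,S\}$, the bounds of \citet{MI} are $|11G_\tau-(1-\tau)|\le c$. They give $11\Gamma\le2c-0.2$, and so allow the gap to widen once $c>0.1$. The term for $\emptyset$ in \eqref{eq:pair} shows that in fact $\Gamma\le0$ whatever the bias.

Now let the same bias bound apply to the first stage, so $\B=\{\emptyset,B,S\}$. After dropping redundant inequalities, \eqref{eq:pair} becomes
\[
1-\tau-c\le11G_\tau\le1-\tau+\frac c2\quad(\tau=0.2,\,0.4),\qquad 11\Gamma\le c-0.2 .
\]
The last inequality is $\Lambda_B((q_{0.2},q_{0.4}))-2b(B)\le0.2$, that is, $1.1(0.2+\Gamma)-0.1c\le0.2$. Table \ref{tab} compares the breakdown points of the conclusion that the gap strictly narrows. Its last two rows rest on the same assumptions, so the difference between them is due to joint sharpness alone.

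\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Information used & Upper bound on $11\Gamma$ & Breakdown point\\
\midrule
Single policy, pointwise bounds & $2c-0.2$ & $1/10$\\
Two stages, sharp pointwise bounds & $1.5c-0.2$ & $2/15$\\
Two stages, joint identified set & $c-0.2$ & $1/5$\\
\bottomrule
\end{tabular}
\caption{\emph{Sensitivity of the conclusion $G_{0.4}<G_{0.2}$.}}\label{tab}
\end{table}

\section{Conclusion}

We have characterized the curves of unconditional quantile effects that are compatible with KS bounds on the selection bias of a collection of policies. Restrictions on pairs of quantiles describe the whole identified set, and they give exact breakdown points and a simple set estimator. We have not treated marginal effects. Nor have we characterized the joint set of the effects of two different policies, which would be needed to rank them sharply.

\appendix
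\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Understanding Assumption \ref{as:lattice}}\label{app:counter}

\begin{proposition}
There is a model satisfying Assumptions \ref{as:lattice}.1 and \ref{as:lattice}.2 such that, for every $m\ge1$, some curve is attainable on every set of $m$ levels but not on $(0,1)$.
\end{proposition}

\begin{proof}
Let $Y$ be uniform on $[0,1]$ and independent of $D$, with $\Pr(D=0)=1/2$, and let $R$ be uniform on $[0,1]$. Split $\{D=0\}$ into sets $E_1,E_2,E_3$ of probabilities $0.1$, $0.3$, $0.1$. Put $S=E_1\cup E_2$ and $B=E_2\cup E_3$. Give the policies $\emptyset,E_2,S,B,S\cup B$ the budgets $0,1,2,0,1$. This function is submodular. The only effective restriction is that $\pi(B,\cdot)$ has density $0.4$ on $[0,1]$.

Let $h$ be a probability density on $[0,1]$, and let $\nu_h$ have density $0.4h$. Then
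\[
K+\nu_h\in\Theta\quad\Longleftrightarrow\quad\int_0^1\min\{h,1\}\ge3/4 .
\]
Indeed, $\pi(E_2,\cdot)$ has mass $0.3$ and must be dominated by both $\nu_h$ and $A(B,\cdot)$. Conversely, given such a measure, assign the two remainders to $E_1$ and $E_3$.

Divide $[0,1]$ into $2m$ equal cells. Let $h$ equal $2$ on the left half of each cell and $0$ on the right half. The integral above is $1/2$, so the quantile function $q$ of $K+\nu_h$ is not attainable on $(0,1)$. Given $m$ levels, choose $m$ cells that contain the corresponding values of $q$, and replace $h$ by $1$ on the other cells. The distribution function is unchanged on the chosen cells, and the integral becomes $3/4$. Hence $q$ is attainable on these levels.
\end{proof}

\subsection{Proofs}\label{app:proofs}

\subsubsection*{Splitting a distribution among groups}

Let $\Omega$ be a finite set. Let $\rho$ be a nondecreasing submodular function on its subsets, with $\rho(\emptyset)=0$. For $v\in\R^\Omega$ write $v(E)=\sum_{w\in E}v(w)$, and let
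\[
\mathcal Q=\{v\in\R_+^\Omega:v(E)\le\rho(E)\text{ for all }E\subseteq\Omega\}.
\]
The greedy theorem \citep{Edmonds,Lovasz} states that
\begin{equation}\label{eq:greedy}
\hat\rho(g):=\int_0^\infty\rho(\{g>t\})\,dt=\max_{v\in\mathcal Q}\langle g,v\rangle\qquad\text{for all }g\in\R_+^\Omega .
\end{equation}
Hence $\hat\rho$ is nondecreasing and subadditive on $\R_+^\Omega$. For $g$ of any sign the maximum equals $\hat\rho(g^+)$, because setting coordinates to zero does not leave $\mathcal Q$.

\begin{lemma}[Level-Set Inequality]\label{lem:level}
Let $h_1,\dots,h_m\in\R_+^\Omega$ and $f_j=\max_wh_j(w)$. For $t\ge0$, let $\mathcal I_t$ be the set of maximal runs of consecutive indices in $\{j:f_j>t\}$. For $I\in\mathcal I_t$, let $E_{t,I}=\bigcup_{j\in I}\{h_j>t\}$. Then
\[
\int_0^\infty\sum_{I\in\mathcal I_t,\ 1\notin I}\rho(E_{t,I})\,dt\le\sum_{j=2}^m\hat\rho\big((h_j-h_{j-1})^+\big).
\]
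\end{lemma}

\begin{proof}
Define, coordinate by coordinate, $r_1=h_1$ and $r_j=(r_{j-1}\wedge f_j)\vee h_j$. Then $h_j\le r_j\le f_j$, so $\{r_j>t\}$ is empty if $f_j\le t$. If $j\ge2$ and $f_j>t$, then $\{r_j>t\}=\{r_{j-1}>t\}\cup\{h_j>t\}$. By induction along a run, $\{r_j>t\}=E_{t,I}$ when $j$ is the last index of $I\in\mathcal I_t$.

Put $f_{m+1}=0$. The index $j$ ends a run exactly when $f_{j+1}\le t<f_j$. Therefore
\begin{align*}
\int_0^\infty\sum_{I\in\mathcal I_t}\rho(E_{t,I})\,dt
&=\sum_{j=1}^m\int_{f_{j+1}}^\infty\rho(\{r_j>t\})\,dt
=\sum_{j=1}^m\big[\hat\rho(r_j)-\hat\rho(r_j\wedge f_{j+1})\big]\\
&=\hat\rho(h_1)+\sum_{j=2}^m\big[\hat\rho(r_j)-\hat\rho(r_{j-1}\wedge f_j)\big].
\end{align*}
Since $r_{j-1}\wedge f_j\ge h_{j-1}\wedge h_j$, we have $r_j\le(r_{j-1}\wedge f_j)+(h_j-h_{j-1})^+$. By monotonicity and subadditivity, the $j$th bracket in the last sum is at most $\hat\rho((h_j-h_{j-1})^+)$. Finally, for $t<f_1$ the run containing the index $1$ has $E_{t,I}\supseteq\{h_1>t\}$. These runs contribute at least $\hat\rho(h_1)$ to the left side. Subtracting their contribution proves the claim.
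\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Let $\W_0$ be a measurable space and $A_0$ a finite measure on $\W_0\times\R$ with first marginal $\mu$. Let $\B_0$ be a family of measurable sets closed under finite unions and intersections, and let $b_0:\B_0\to[0,\infty)$ be submodular. Let $\nu$ be a measure on $\R$ of mass $\mu(\W_0)$ such that
\[
\nu(I)\ge A_0(B,I)-k(I)b_0(B)\qquad\text{for all }B\in\B_0\text{ and all intervals }I .
\]
Then there is a measure $\pi$ on $\W_0\times\R$ with marginals $\mu$ and $\nu$ such that
\[
|\pi(E,y)-A_0(E,y)|\le b_0(B)\qquad\text{for all }y\in\R,\ B\in\B_0\text{ and measurable }E\subseteq B .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: extending the budget.} We may assume that $\emptyset\in\B_0$ and $b_0(\emptyset)=0$, since this change preserves the hypotheses. For measurable $E$, define
\[
\rho(E)=\inf_{B\in\B_0}\{b_0(B)+\mu(E\setminus B)\}.
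\]
This function is finite and nondecreasing, $\rho(\emptyset)=0$, and $\rho(E)\le b_0(B)$ whenever $E\subseteq B$. It is submodular, because $b_0$ is submodular and
\[
1_{(E\cup E')\setminus(B\cup B')}+1_{(E\cap E')\setminus(B\cap B')}\le1_{E\setminus B}+1_{E'\setminus B'} .
\]
Moreover,
\begin{equation}\label{eq:rho}
A_0(E,I)\le\nu(I)+k(I)\rho(E)\qquad\text{for all }E\text{ and }I.
\end{equation}
For $I=\R$ this is clear. Otherwise $k(I)\ge1$, and it follows from the hypothesis and $A_0(E,I)\le A_0(B,I)+\mu(E\setminus B)$.

\emph{Step 2: a finite problem.} Let $\Omega$ be the set of cells of a finite measurable partition of $\W_0$. We identify a set of cells with its union, so that $\rho$ is defined on subsets of $\Omega$. Take points $y_1<\dots<y_{m-1}$, and let $J_1=(-\infty,y_1]$, $J_2=(y_1,y_2]$, \dots, $J_m=(y_{m-1},\infty)$. Put $a_j(w)=A_0(w,J_j)$. We claim that there are vectors $u_j,z_j\in\R^\Omega$ with
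\begin{equation}\label{eq:flow}
a_j=u_j-z_j+z_{j-1}\qquad(j=1,\dots,m),
\end{equation}
subject to $u_j\ge0$, $u_j(\Omega)=\nu(J_j)$, $z_0=z_m=0$ and $z_j\in\mathcal Q-\mathcal Q$.

The arrays on the right side of \eqref{eq:flow} form a compact convex set, whose support function is given by \eqref{eq:greedy}. By the separation theorem, it suffices to show that for all $h_1,\dots,h_m\in\R^\Omega$, with $f_j=\max_wh_j(w)$,
\begin{equation}\label{eq:dual}
\sum_{j=1}^m\langle h_j,a_j\rangle\le\sum_{j=1}^mf_j\,\nu(J_j)+\sum_{j=2}^m\Big[\hat\rho\big((h_j-h_{j-1})^+\big)+\hat\rho\big((h_{j-1}-h_j)^+\big)\Big].
\end{equation}
Adding one constant to all entries of $h$ changes both sides equally, so assume $h\ge0$. Use the notation of Lemma \ref{lem:level}. For a run $I$, the interval $J_I=\bigcup_{j\in I}J_j$ has $k(J_I)=1\{1\notin I\}+1\{m\notin I\}$. Every pair $(w,j)$ with $h_j(w)>t$ lies in $E_{t,I}\times I$ for some $I\in\mathcal I_t$. Hence, by \eqref{eq:rho},
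\[
\sum_j\langle h_j,a_j\rangle\le\int_0^\infty\sum_{I\in\mathcal I_t}A_0(E_{t,I},J_I)\,dt
\le\sum_jf_j\,\nu(J_j)+\int_0^\infty\sum_{I\in\mathcal I_t}k(J_I)\rho(E_{t,I})\,dt .
\]
Applying Lemma \ref{lem:level} to $(h_1,\dots,h_m)$ and to the reversed sequence gives \eqref{eq:dual}, and so proves the claim.

Summing \eqref{eq:flow} gives $\sum_{i\le j}(u_i-a_i)=z_j$, and in particular $\sum_{i\le m}u_i(w)=\mu(w)$. Also $|z_j(E)|\le\rho(E)$ for all $E\subseteq\Omega$, since $z_j(E)$ is a difference of two numbers in $[0,\rho(E)]$.

\emph{Step 3: compactness.} The set $\mathcal U=\{\phi\in L^2(\mu):0\le\phi\le1\}$ is weakly compact, so $\mathcal U^{\mathbb Q}$ is compact in the product topology. Consider the following closed conditions on $(\phi_y)_{y\in\mathbb Q}$, indexed by rationals $y<y'$ and measurable sets $E$:
\[
\phi_y\le\phi_{y'},\qquad\int\phi_y\,d\mu=\nu(y),\qquad\Big|\int_E\phi_y\,d\mu-A_0(E,y)\Big|\le\rho(E).
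\]
Any finitely many of them can be met. To see this, apply Step 2 to the rationals involved and the partition generated by the sets involved. Then set $\phi_{y_j}=\sum_{i\le j}u_i(w)/\mu(w)$ on each cell $w$ of positive measure. By compactness, some family meets all the conditions.

Outside a $\mu$-null set, $y\mapsto\phi_y(w)$ is nondecreasing on $\mathbb Q$. By the second condition, its limits at $-\infty$ and $+\infty$ are $0$ and $1$ almost everywhere. Thus $\inf\{\phi_{y'}(w):y'\in\mathbb Q,\ y'>y\}$, redefined on a null set, is the distribution function of a Markov kernel. Let $\pi$ be the measure formed from $\mu$ and this kernel. Letting $y'\downarrow y$ shows that $\pi$ has second marginal $\nu$ and that $|\pi(E,y)-A_0(E,y)|\le\rho(E)$ for all $E$ and $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
\emph{Necessity.} The signed measure $\pi(B,\cdot)-A(B,\cdot)$ has total mass zero. Its distribution function and the left limits of that function are bounded in absolute value by $b(B)$. So $|\pi(B,I)-A(B,I)|\le k(I)b(B)$. Since $\pi(B,I)\le\pi(S,I)\le\pi(C,I)$ for $B\subseteq S\subseteq C$, we obtain \eqref{eq:int}.

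\emph{Sufficiency.} Let $F$ satisfy \eqref{eq:int} and put $\nu=F-K$. The term $B=\emptyset$ in \eqref{eq:lambda} shows that $\nu$ is nonnegative on intervals. It is therefore a measure, of mass $P(S)$. Apply Lemma \ref{lem:split} on the space $S$, with the family $\B^-$ and the restrictions of $A$ and $b$. This gives a measure $\pi_1$ on $S\times\R$, with marginals $P|_S$ and $\nu$, that satisfies the KS restriction for every $B\in\B^-$.

We define the population outside $S$ by a second application of the lemma, now on $\W$. Let
\[
A'(E,\cdot)=\pi_1(E\cap S,\cdot)+A(E\setminus S,\cdot),\qquad\nu'=A(\W,\cdot),\qquad\beta=\inf_{C\in\B^+}b(C).
\]
Let $\B'$ consist of the sets $C^c$ and $C^c\cup S$ for $C\in\B^+$, with budgets
\[
b'(C^c)=b(C)-\beta,\qquad b'(C^c\cup S)=b(C).
\]
These are well defined, because $C^c$ is disjoint from the nonempty set $S$. The family $\B'$ is closed under unions and intersections. The function $b'$ is nonnegative. It is submodular, being the sum of the submodular function $b(C)-\beta$ and the function $E\mapsto\beta\,1\{S\subseteq E\}$, which is modular on $\B'$. The hypothesis of Lemma \ref{lem:split} holds for $C^c$, since $A'(C^c,I)\le\nu'(I)$. For $C^c\cup S$, the upper inequality in \eqref{eq:int} gives
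\[
A'(C^c\cup S,I)-k(I)b(C)=A(C^c,I)+\nu(I)-k(I)b(C)\le A(C^c,I)+A(C,I)=\nu'(I).
\]
We obtain $\pi_2$ with marginals $P$ and $\nu'$. Fix $y$ and put $e(E)=\pi_2(E,y)-A'(E,y)$. Then
\[
|e(E)|\le b(C)-\beta\ \text{ for }E\subseteq C^c,\ C\in\B^+,\qquad|e(S)|\le\beta,\qquad e(\W)=A(S,y)-\nu(y).
\]
The middle bound holds because $S\subseteq C^c\cup S$ for every $C\in\B^+$.

Let $\pi$ equal $\pi_1$ on $S\times\R$ and $\pi_2$ on $S^c\times\R$. This population generates $F$ and satisfies the restrictions for $\B^-$. For $C\in\B^+$,
\[
\pi(C,y)-A(C,y)=-e(\W)+e(C\setminus S)=-e(S)-e(C^c),
\]
which is at most $\beta+(b(C)-\beta)=b(C)$ in absolute value. This finishes the proof if $\B=\B^\pm$.

Otherwise $b$ is nondecreasing, so $\beta=b(S)$ and $e$ vanishes on subsets of $S^c$. For any $B\in\B$ we then have
\[
|\pi(B,y)-A(B,y)|=|\pi_1(B\cap S,y)-A(B\cap S,y)|\le b(B\cap S)\le b(B).\qedhere
\]
\end{proof}

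\subsubsection*{From intervals to quantiles}

A \emph{cut} is one of the sets $\emptyset$, $(-\infty,y)$, $(-\infty,y]$ or $\R$. Cuts are totally ordered by inclusion. A cut $\xi$ is \emph{proper} if it is a half-line. Put $\iota_\xi=1$ in that case and $\iota_\xi=0$ otherwise. Let
\[
\omega_B(\xi,\xi')=\Lambda_B(\xi')-\Lambda_B(\xi)+(\iota_\xi+\iota_{\xi'})\,b(B).
\]
Call $B$ \emph{eligible} for $(\xi,\xi')$ if $\xi\subsetneq\xi'$ and $B\in\B^+$, or if $\xi\supsetneq\xi'$ and $B\in\B^-$. Let $\omega(\xi,\xi')$ be the infimum of $\omega_B(\xi,\xi')$ over eligible $B$, and let $\omega(\xi,\xi)=0$. For $\xi\subsetneq\xi'$ we have
\[
\omega(\xi,\xi')=\up(\xi'\setminus\xi),\qquad\omega(\xi',\xi)=-\lo(\xi'\setminus\xi).
\]
Call a real function $\Phi$ on the proper cuts \emph{feasible} if, with $\Phi(\emptyset)=0$ and $\Phi(\R)=1$,
\begin{equation}\label{eq:lip}
\Phi(\xi')-\Phi(\xi)\le\omega(\xi,\xi')
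\end{equation}
for all cuts. The function $F_A$ is feasible, because $\Lambda_B$ increases with $B$ and $b\ge0$.

\begin{lemma}[Triangle Inequality]\label{lem:tri}
If $\xi'$ is proper, then $\omega(\xi,\xi'')\le\omega(\xi,\xi')+\omega(\xi',\xi'')$ for all cuts $\xi,\xi''$.
\end{lemma}

\begin{proof}
The claim is trivial if $\xi'$ equals $\xi$ or $\xi''$. If $\xi=\xi''$, it follows from the feasibility of $F_A$. So let the cuts be distinct, with $B$ eligible for $(\xi,\xi')$ and $C$ eligible for $(\xi',\xi'')$. We find $E$ eligible for $(\xi,\xi'')$ with $\omega_E(\xi,\xi'')\le\omega_B(\xi,\xi')+\omega_C(\xi',\xi'')$.

If $\xi'$ is the middle cut, take $E=B\cap C$ when $\xi\subset\xi''$, and $E=B\cup C$ when $\xi\supset\xi''$. The terms in $\Lambda$ compare by monotonicity. The budget terms compare because $b(E)\le b(B)+b(C)$ and $\iota_{\xi'}=1$.

In the two other cases the steps go in opposite directions. The set used for the upward step contains $S$, and so contains the set used for the downward step. If $\xi''$ is the middle cut, it is proper, and $E=B$ works:
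\[
\omega_B(\xi,\xi'')-\omega_B(\xi,\xi')=\Lambda_B(\xi'')-\Lambda_B(\xi')\le\Lambda_C(\xi'')-\Lambda_C(\xi')\le\omega_C(\xi',\xi'').
\]
If $\xi$ is the middle cut, it is proper, and $E=C$ works:
\[
\omega_C(\xi,\xi'')-\omega_C(\xi',\xi'')=\Lambda_C(\xi')-\Lambda_C(\xi)\le\Lambda_B(\xi')-\Lambda_B(\xi)\le\omega_B(\xi,\xi').\qedhere
\]
\end{proof}

Let $\mathcal L$ be the class of real functions on the proper cuts that satisfy \eqref{eq:lip} for all proper $\xi,\xi'$. It is closed under adding constants, and under pointwise infima and suprema that are finite. By Lemma \ref{lem:tri}, it contains $\omega(\xi_0,\cdot)$ and $-\omega(\cdot,\xi_0)$ for every cut $\xi_0$, proper or not. Taking $\xi_0=\emptyset$ and $\xi_0=\R$, it contains
\[
\overline\Phi(\xi)=\min\{\up(\xi),1-\lo(\xi^c)\},\qquad\underline\Phi(\xi)=\max\{\lo(\xi),1-\up(\xi^c)\}.
\]
Since $\lo(\R)=\up(\R)=1$,
\begin{equation}\label{eq:feas}
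\Phi\text{ is feasible}\quad\Longleftrightarrow\quad\Phi\in\mathcal L\ \text{ and }\ \underline\Phi\le\Phi\le\overline\Phi .
\end{equation}
In particular $\underline\Phi\le F_A\le\overline\Phi$, so $\underline\Phi$ and $\overline\Phi$ are feasible. A feasible function may leave mass at $\pm\infty$. The next lemma brings that mass back to the real line.

\begin{lemma}[Tails]\label{lem:tail}
Let $\Phi$ be feasible and let $\Psi(y)=\lim_{y'\downarrow y}\Phi((-\infty,y'])$. If $\lim_{y\to-\infty}\Psi(y)>0$, replace $\Psi$ by $F_A$ on $(-\infty,-N)$. If $\lim_{y\to\infty}\Psi(y)<1$, replace $\Psi$ by $F_A$ on $[N,\infty)$. For all large $N$, the resulting function belongs to $\Theta$.
\end{lemma}

\begin{proof}
As $\lo\ge0$, the function $\Phi$ is nondecreasing with values in $[0,1]$. So $\Psi$ is well defined, nondecreasing and right-continuous. Assign the values $\Psi(-\infty)=0$ and $\Psi(\infty)=1$, which need not be the limits of $\Psi$. Passing to the limit in \eqref{eq:lip}, separately for each eligible set, gives
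\begin{equation}\label{eq:psi}
\lo((s,t]\cap\R)\le\Psi(t)-\Psi(s)\le\up((s,t]\cap\R)\qquad(-\infty\le s<t\le\infty).
\end{equation}

Suppose $\eta=\lim_{y\to-\infty}\Psi(y)>0$. For $C\in\B^+$ and real $t$ we have $\Psi(t)\le\Lambda_C(t)+b(C)$, and so $b(C)\ge\eta$. Take $N$ with $\Lambda_\W(-N)\le\eta$. We check that the replacement preserves \eqref{eq:psi}. Both $\Psi$ and $F_A$ satisfy \eqref{eq:psi}, so only the pairs $-\infty<s<-N\le t<\infty$ need attention. The lower inequality persists because $F_A(s)\le\eta\le\Psi(s)$. For the upper one, every $C\in\B^+$ satisfies
\[
\Psi(t)-F_A(s)\le\Lambda_C(t)+b(C)\le\Lambda_C((s,t])+\eta+b(C)\le\Lambda_C((s,t])+2b(C).
\]

Now let $\Psi$ denote the function after this first step, and suppose $\eta'=1-\lim_{y\to\infty}\Psi(y)>0$. As before, $b(C)\ge\eta'$ on $\B^+$. Take $N$ with $\Lambda_\W((N,\infty))\le\eta'$. For real $s<N\le t$ we have $F_A(t)\ge\Psi(t)$, and
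\[
F_A(t)-\Psi(s)\le1-\Psi(s)\le\Lambda_C((s,\infty))+b(C)\le\Lambda_C((s,t])+2b(C).
\]
So the second replacement also preserves \eqref{eq:psi}.

The result is right-continuous, has limits $0$ and $1$, and is nondecreasing by \eqref{eq:psi}. The indicator of any nonempty interval is a pointwise limit of indicators of intervals $(s,t]\cap\R$ with the same value of $k$. Passing to the limit for each fixed $B$ gives \eqref{eq:int}, and Theorem \ref{thm:main}(i) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
If $F\in\Theta$ has the given quantiles, then $F((q_\tau,q_{\tau'}))\le\tau'-\tau\le F([q_\tau,q_{\tau'}]\cap\R)$. So \eqref{eq:int} implies \eqref{eq:pair}.

Conversely, assume \eqref{eq:pair}. For $\tau\in T$ let $\xi_\tau^-=(-\infty,q_\tau)$ and $\xi_\tau^+=(-\infty,q_\tau]$. The inequalities for the pairs $(0,\tau)$ and $(\tau,1)$ say that
\begin{equation}\label{eq:one}
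\underline\Phi(\xi_\tau^-)\le\tau\le\overline\Phi(\xi_\tau^+).
\end{equation}
On the proper cuts, define
\[
\Phi(\xi)=\min\Big\{\overline\Phi(\xi),\ \inf_{\tau\in T}\big[\tau+\omega(\xi_\tau^-,\xi)\big]\Big\}.
\]
By \eqref{eq:one} and $\underline\Phi\in\mathcal L$, each bracket is at least $\underline\Phi(\xi)$. Hence $\Phi$ is feasible by \eqref{eq:feas}. Clearly $\Phi(\xi_\sigma^-)\le\sigma$ for $\sigma\in T$.

We next show that $\Phi(\xi_\sigma^+)\ge\sigma$. By \eqref{eq:one}, only the brackets need checking. If $q_\tau\le q_\sigma$, the bracket equals $\tau+\up([q_\tau,q_\sigma])$. This is at least $\sigma$, by \eqref{eq:pair} if $\tau<\sigma$, and because $\up\ge0$ otherwise. If $q_\tau>q_\sigma$, then $\tau>\sigma$ and the bracket equals $\tau-\lo((q_\sigma,q_\tau))$. This is at least $\sigma$ by \eqref{eq:pair}.

The function $\Psi$ of Lemma \ref{lem:tail} therefore satisfies $\Psi(q_\sigma-)\le\sigma\le\Psi(q_\sigma)$ for all $\sigma\in T$. If $q$ is bounded below on $T$, then for large $N$ a replacement in the left tail does not affect these inequalities. Otherwise there are $\sigma_n\in T$ with $q_{\sigma_n}\to-\infty$. Then $\sigma_n\to0$, so $\Psi$ tends to $0$ at $-\infty$ and no replacement is made there. The right tail is symmetric. Lemma \ref{lem:tail} now gives the required $F\in\Theta$.
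\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bounds}]
Expanding the definitions gives $\overline F(y)=\overline\Phi((-\infty,y])$ and $\underline F(y)=\underline\Phi((-\infty,y])$. Every $\Lambda_B$ is dominated by the finite measure $\Lambda_\W$, so monotone limits in $y$ are uniform in $B$. Hence $\overline F$ and $\underline F$ are right-continuous and $\underline F(y-)=\underline\Phi((-\infty,y))$. For the same reason, the limits of $\overline F$ at $-\infty$ and $+\infty$ are $\gamma$ and $1$, and those of $\underline F$ are $0$ and $1-\gamma$. This proves the last sentence of the corollary.

For $T=\{\tau\}$, condition \eqref{eq:pair} is \eqref{eq:one}, which proves the first claim. Every $F\in\Theta$ is feasible, so $\underline F\le F\le\overline F$ and \eqref{eq:bounds} follows. Finally, apply Lemma \ref{lem:tail} to $\overline\Phi$ and to $\underline\Phi$. For all large $N$, one member of $\Theta$ equals $\overline F$ on $[-N,\infty)$, and one equals $\underline F$ on $(-\infty,N)$. It remains to take $N$ with $\overline F(-N)<\tau_0$ and $\underline F(N-1)\ge1-\tau_0$.
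\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:qbf}]
We have $G_\tau>g_\tau$ if and only if $F(y_\tau)<\tau$. By the preceding proof, the maximum of $F(y_\tau)$ over $\Theta$ is attained and equals $\overline F(y_\tau)$. This is below $\tau$ exactly when, for some $B\in\B^\pm$, the numerator in \eqref{eq:qbf} exceeds $c\,b_1(B)$. That condition is $c<c_\tau$. Part (ii) is \eqref{eq:pair} solved for $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
For $F'\in\Theta$, Theorem \ref{thm:main}(i) gives $V(F)\le\sup_I|F(I)-F'(I)|\le2\sup_y|F(y)-F'(y)|$. This is the first inequality.

For the second, let $\varepsilon=V(F)$. If $\varepsilon=0$ then $F\in\Theta$, so suppose $\varepsilon>0$. For all cuts, $F(\xi')-F(\xi)\le\omega(\xi,\xi')+\varepsilon$. Hence $\underline\Phi\le F+\varepsilon$ and $\overline\Phi\ge F-\varepsilon$. Moreover, the function
\[
\Phi_0(\xi')=\inf_{\xi\text{ proper}}\{F(\xi)+\omega(\xi,\xi')\}
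\]
satisfies $F-\varepsilon\le\Phi_0\le F$ and belongs to $\mathcal L$. By \eqref{eq:feas}, $\Phi=\max\{\underline\Phi,\min\{\Phi_0,\overline\Phi\}\}$ is feasible, and $|\Phi-F|\le\varepsilon$. By the right-continuity of $F$, the associated $\Psi$ also satisfies $|\Psi-F|\le\varepsilon$. Apply Lemma \ref{lem:tail} with $N$ so large that $|F_A-F|\le\varepsilon$ outside $[-N,N)$. The resulting member of $\Theta$ is within $\varepsilon$ of $F$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:est}]
The budget $cP_n$ is modular and nondecreasing, so Theorems \ref{thm:main} and \ref{thm:error} apply to the sample model as well. For all $F$ and $c\in[0,1]$ we have $|\hat V_c(F)-V_c(F)|\le\Delta_n$. Thus $\hat V_c\le\Delta_n$ on $\Theta_c$, and $V_c\le\Delta_n$ on $\hat\Theta_c$. Theorem \ref{thm:error} gives $d_H(\hat\Theta_c,\Theta_c)\le\Delta_n$.

Write $C_{dx}=\{D=d,X=x\}$ and $F_{dx}=F_{Y|D=d,X=x}$. Then $A(B,I)=\sum_{d,x}P(B\cap C_{dx})F_{1-d,x}(I)$, and likewise in the sample. Therefore
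\[
\Delta_n\le2\sup_y|\hat K(y)-K(y)|+3\sum_{d,x}\sup_{B\in\B}|(P_n-P)(B\cap C_{dx})|+2\max_{d,x}\sup_y|\hat F_{dx}(y)-F_{dx}(y)| .
\]
Pointwise measurable Vapnik--Chervonenkis classes of sets are Donsker \citep[Sections 2.5 and 2.6]{VW}, and all cells have positive probability. So each of these $2M+1$ suprema is $O_p(n^{-1/2})$.

In Example \ref{ex:roll}, each supremum is bounded by the uniform error of an empirical distribution function. For the first $M+1$ of them, set $Y$ or $Z$ to $+\infty$ outside the relevant set. For the last $M$, condition on the cell memberships. With $n'$ observations, such an error exceeds $t/\sqrt{n'}$ with probability at most $2e^{-2t^2}$ \citep{Massart}. A union bound with $(4M+2)e^{-2t^2}=\alpha$ gives $\Delta_n\le\varepsilon_n$ with probability at least $1-\alpha$. On this event, $\hat V_c\le\varepsilon_n$ on $\Theta_c$ for every $c\in[0,1]$.
\end{proof}

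\end{document}
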